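# Lyapunov Shaping of Quadratic CLFs Has a Sharp Condition Number Threshold in Fully Actuated Driftless Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov shaping was proposed by Reis, Aguiar and Tabuada to remove undesirable equilibria from quadratic programs (QPs) that combine a control Lyapunov function (CLF) with a control barrier function (CBF). It lets the QP rotate the CLF and adds a barrier constraint on the state and the rotation. We ask what this architecture can achieve with the best additional barrier. We answer the question for fully actuated driftless systems, non-radial quadratic CLFs, and connected safe sets with smooth compact boundary, with no convexity assumption on the obstacles. Let $\kappa$ be the condition number of the CLF, and let $\rho$ be the largest factor by which a safe state must increase its distance to the goal in order to reach it. If $\kappa>\rho^2$, one smooth barrier yields a continuous feedback and an invariant set that lies over the whole safe set and contains no undesirable equilibrium. Every safe state then reaches the goal from one of finitely many initial rotations. If $\kappa\le\rho^2$, then for every barrier some safe state fails to reach the goal from all initial rotations that the barrier allows. We also show that, with a small margin, the barrier originally proposed leaves boundary equilibria for the planar integrator, and that these can be asymptotically stable.

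## I. INTRODUCTION

The QP introduced in [1] imposes safety through a CBF and pursues convergence through a relaxed CLF inequality. Reis, Aguiar and Tabuada [2] showed that its closed loop can have asymptotically stable equilibria on the boundary of the safe set. A modified QP eliminates the undesirable interior equilibria and one class of boundary equilibria [3]. Replacing the CBF by another one for the same safe set does not move the boundary equilibria [4]. For quadratic CBFs, adapting the Hessian of the CLF can remove the stable ones when a compatible Hessian is found [5], and circulation constraints offer another remedy [6].

There is also a topological limit. Bounded obstacles prevent global convergence under smooth static feedback [7], and they force undesirable equilibria in planar safety filters [8]. Dynamic feedback with a continuous initialization faces a similar obstruction [9]. Hybrid controllers avoid it by switching [10], [11].

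Against this background, the Lyapunov shaping controller of [2] is unusual. It is a single QP with a virtual rotation state and no switching logic, and [2, Theorem 3] asserts that it has no boundary equilibria at all. The method has since been extended to multi-agent systems [12]. It was noted in [3] that the feasibility of this QP is only assumed. To our knowledge, it has not been asked for which safe sets a rotating CLF and an additional barrier can succeed.

This paper makes three contributions.

1. For the planar integrator and a small margin, we determine the effect of the barrier of [2] near nondegenerate boundary equilibria. It removes those that repel along the boundary and splits those that attract into two (Theorem 1). Hence the assertion of [2, Theorem 3] about equilibria does not hold as stated.
2. For fully actuated driftless systems and quadratic CLFs, we prove that some barrier succeeds on the whole safe set if and only if $\kappa>\rho^2$. In that case even the saddle points can be excluded, provided the initial rotation may depend on the initial state (Theorem 2). This covers nonconvex obstacles, which [2] left for future work.
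3. Above the threshold, we identify the largest region of attraction available with the initial rotation $I_n$ used in [2], up to arbitrarily small measure on bounded sets (Theorem 3).

For a fixed convex potential, the sufficient conditions in [13] favor a small condition number. Here a large one is what is needed.

Our construction borrows from sequential composition of funnels [14] and from patchy vector fields [15]. Using a virtual state to track progress is familiar from reference governors [16], and $\rho$ is a multiplicative version of the depth of a local minimum in [17]. The difficulty specific to our problem is that the Lyapunov function and the QP are prescribed. All funnels must fit into one barrier along which that given function can decrease.

**Notation.** We write $\mathcal Z=\mathbb R^n\times\mathcal{SO}(n)$, with points $z=(x,Q)$, and $\mathcal Z_0=\{0\}\times\mathcal{SO}(n)$. The gradient $\nabla V$ and Hessian $H_V$ are taken with respect to $x$, while $dV$ is the differential on $\mathcal Z$. The skew-symmetric matrix with coordinates $\omega$ is $\hat\omega$, and $\mathcal P_v=\|v\|^2I_n-vv^{\mathsf T}$. Smooth means $C^\infty$.

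## II. QUADRATIC PROGRAMS WITH LYAPUNOV SHAPING

Let $n\ge2$, and consider the system and safe set
$$\dot x=g(x)u,\qquad \mathcal C=\{x\in\mathbb R^n:h(x)\ge0\}.$$
The following assumptions hold throughout.

- The matrix $g(x)\in\mathbb R^{n\times m}$ is locally Lipschitz and has rank $n$ everywhere.
- The function $h$ is smooth, $h(0)>0$, and $\nabla h\ne0$ wherever $h=0$. The set $\mathcal C$ is connected and $\partial\mathcal C$ is compact.
- The reference CLF is $V_r(x)=\frac12x^{\mathsf T}\Lambda x$, where $\Lambda$ is symmetric positive definite and its extreme eigenvalues satisfy $\kappa=\lambda_{\max}/\lambda_{\min}>1$.

Following [2], set
$$V(x,Q)=V_r(Qx),\qquad \dot Q=Q\hat\omega .$$
Every tangent vector of $\mathcal Z$ is the velocity produced by some $(u,\omega)$, and
$$\tfrac12\lambda_{\min}\|x\|^2\le V(x,Q)\le\tfrac12\lambda_{\max}\|x\|^2. \tag{1}$$

### A. Quadratic Program Formulation

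A *shaping barrier* is a $C^1$ function $b:\mathcal Z\to\mathbb R$. It defines the controller
$$\begin{aligned}
\min_{u,\omega,w}\quad&\|u\|^2+q\|\omega\|^2+pw^2\\
\text{s.t.}\quad&\dot V+\gamma(V)\le w,\qquad \dot h+\alpha(h)\ge0,\qquad \dot b+\beta(b)\ge0 .
\end{aligned}\tag{2}$$
The *gains* are constants $p,q>0$, a class $\mathcal K$ function $\gamma$, and extended class $\mathcal K$ functions $\alpha,\beta$. The controller is initialized in
$$\mathcal M=\{z\in\mathcal Z:h(x)\ge0,\ b(z)\ge0\}.$$

A *solution* is a locally absolutely continuous curve whose velocity is almost everywhere the one selected by (2). Uniqueness is not assumed. No solution leaves $\mathcal M$, because the constraints force $\dot h>0$ where $h<0$ and $\dot b>0$ where $b<0$. An equilibrium is *undesirable* if $x\ne0$, and it is a *boundary equilibrium* if $h(x)=0$.

For the integrator $\dot x=u$, the choice made in [2] is
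$$b=\sigma(h)(\mathcal D-\epsilon),\qquad \mathcal D=\tfrac12\nabla V^{\mathsf T}\mathcal P_{\nabla h}\nabla V, \tag{3}$$
where $\epsilon>0$ is a small margin and $\sigma\ge0$ is smooth, with $\sigma(0)>0$ and $\sigma(t)\to0$ as $t\to\infty$.

**Remark II.1.** A fully actuated system with locally Lipschitz drift $f$ reduces to our setting if one writes $u=-g^{\mathsf T}(gg^{\mathsf T})^{-1}f+\bar u$ and applies (2) to $\bar u$. We make no claim about the QP with uncompensated drift.

## III. ANALYSIS OF THE SHAPED CLOSED-LOOP SYSTEM

### A. Existence of equilibrium points

Call $z\in\mathcal M$ *regular* if some tangent vector $\xi$ satisfies $dh(\xi)>0$ if $h=0$, and $db(\xi)>0$ if $b=0$. The following elementary facts are proved in Appendix VII-A.

**Lemma 1.** *Let $b$ be a shaping barrier and $z\in\mathcal M$.*

*(a) The QP is feasible at $z$. Either $z$ is an equilibrium, or $\dot V<0$ at $z$.*

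*(b) The second case occurs if and only if some tangent vector $\xi$ satisfies*
$$dV(\xi)<0,\qquad dh(\xi)\ge0\ \text{ if }h=0,\qquad db(\xi)\ge0\ \text{ if }b=0. \tag{4}$$
*Equivalently, $z$ is an equilibrium if and only if there are $\mu,\nu$ with*
$$dV=\mu\,dh+\nu\,db,\qquad \mu,\nu\ge0,\qquad \mu h=\nu b=0. \tag{5}$$

*(c) Near a regular point, the QP is feasible and its minimizer is continuous.*

**Remark III.1.** When $\nu>0$, condition (5) does not require $\nabla V$ and $\nabla h$ to be collinear. The proof of [2, Theorem 3] overlooks these solutions.

### B. Stability of equilibrium points

Let $n=2$. Parametrize $\partial\mathcal C$ by arc length $s$ and $\mathcal{SO}(2)$ by the angle $\theta$, and put $F(s,\theta)=V(x(s),Q(\theta))$. Without the third constraint, the boundary equilibria are the critical points of $F$ at which $\nabla V=c\nabla h$ with $c>0$. At such a point,
$$F_{ss}=x'(s)^{\mathsf T}(H_V-cH_h)\,x'(s),$$
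which is the tangential part of the matrix in the stability test of [2, Theorem 2].

**Theorem 1.** *Consider the planar integrator with controller (2) and barrier (3). Let $z^\star=(x^\star,Q^\star)$ be a nondegenerate critical point of $F$ with $c>0$ and $F_{ss}\ne0$. There is a neighborhood $U$ of $z^\star$ such that, for all gains and all sufficiently small $\epsilon>0$, the following hold.*

*(i) If $F_{ss}<0$, then $U\cap\mathcal M$ contains no equilibrium.*

*(ii) If $F_{ss}>0$, then $U\cap\mathcal M$ contains exactly two equilibria. Both satisfy $h=0$ and $\mathcal D=\epsilon$.*

*(iii) If the Hessian of $F$ is positive definite, both are asymptotically stable relative to $\mathcal M$. If also $Q^\star=I_2$, there is a nonempty open set of states $x$ such that $(x,I_2)\in\mathcal M$ and every maximal solution from $(x,I_2)$ converges to one of them.*

See Appendix VII-B for the proof. To apply the theorem, let $a$ be the angle from the $\lambda_{\min}$ eigenline to $Qx$. In the coordinates $(s,a)$,
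$$F=\tfrac12\|x(s)\|^2\left(\lambda_{\min}\cos^2a+\lambda_{\max}\sin^2a\right). \tag{6}$$
Thus case (iii) occurs, with $a=0$, at every nondegenerate local minimum of $\|x\|$ on $\partial\mathcal C$ with $x^{\mathsf T}\nabla h>0$, whatever $\Lambda$ is. The QP can lower $V$ by turning the CLF, and so it inherits these traps from the radial function $\|x\|^2$.

## IV. LYAPUNOV SHAPING WITHOUT UNDESIRABLE EQUILIBRIA

We now keep the QP (2) and treat $b$ as the design variable.

**Definition IV.1 (Depth).** The *escape radius* of $x\in\mathcal C$ is
$$e(x)=\inf_{\pi}\ \max_t\|\pi(t)\|,$$
where $\pi$ ranges over continuous paths in $\mathcal C$ from $x$ to $0$. The *depth* of $\mathcal C$ is
$$\rho=\max_{x\in\mathcal C\setminus\{0\}}\frac{e(x)}{\|x\|}\ \ge1 .$$

The set $\mathcal C$ is a connected manifold with boundary, so $e$ is finite. Nearby points of $\mathcal C$ are joined by paths of small diameter, so $e$ is continuous. Moreover, $e(x)=\|x\|$ near the origin. If $\mathcal C$ is unbounded, it contains the exterior of a ball, and $e(x)=\|x\|$ also for large $\|x\|$. The maximum defining $\rho$ is therefore attained.

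**Theorem 2.** *Under the assumptions of Section II, the following are equivalent.*

*(i) $\kappa>\rho^2$.*

*(ii) For some shaping barrier and some gains, every $x\in\mathcal C$ admits a rotation $Q$ with $(x,Q)\in\mathcal M$ and a solution from $(x,Q)$ along which $x(t)\to0$.*

*(iii) There are a smooth shaping barrier $b$ and rotations $Q_1,\dots,Q_N$ such that, for all gains:*

- *every $x\in\mathcal C$ satisfies $b(x,Q_i)>0$ for some $i$;*
- *the QP is feasible and its minimizer is continuous on a neighborhood of $\mathcal M$;*
- *the equilibria in $\mathcal M$ are exactly the points of $\mathcal Z_0$;*
- *every maximal solution starting in $\mathcal M$ exists for all $t\ge0$, stays in $\mathcal M$, and satisfies $\|x(t)\|\le\sqrt\kappa\,\|x(0)\|$ and $x(t)\to0$.*

Appendix VII-C contains the proof. The threshold has a simple interpretation. By turning the CLF from its steepest direction to its flattest, the state can move outward by any factor below $\sqrt\kappa$ while $V$ decreases. This reserve can be restored whenever the state moves inward. The theorem says that its size is the only obstruction. The number and topology of the obstacles impose no further condition.

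**Remark IV.1.** The proof that (ii) implies (i) uses only (1) and Lemma 1(a). The threshold is therefore unchanged if several shaping barriers are allowed. It does not apply to controllers that let $V$ increase, such as those that command the rotation outside the QP.

**Remark IV.2.** The choice of $Q(0)$ among $Q_1,\dots,Q_N$ is in general discontinuous in $x(0)$, so Theorem 2 is consistent with the obstructions in [7], [9]. This choice is made once, and no switching follows.

In [2] the initial rotation is $I_n$. For this initialization, the relevant set is
$$\mathcal C_I=\{x\in\mathcal C:\ x^{\mathsf T}\Lambda x>\lambda_{\min}\,e(x)^2\}.$$

**Theorem 3.** *Under the assumptions of Section II, the following hold.*

*(i) For any shaping barrier, if $(x,I_n)\in\mathcal M$ and some solution from it satisfies $x(t)\to0$, then $x$ lies in $\mathcal C_I$ or in the $\lambda_{\min}$ eigenspace.*

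*(ii) Suppose $\kappa>\rho^2$. For every ball $B$ and every $\delta>0$, the barrier in Theorem 2(iii) can be chosen so that $b(x,I_n)>0$ for all $x\in\mathcal C_I\cap B$ outside a set of Lebesgue measure less than $\delta$.*

This is proved in Appendix VII-D.

## V. EXAMPLES

**Balls.** Suppose the obstacles are finitely many balls with disjoint closures. From any safe state, move radially inward, and on meeting a ball follow a great circle to its point nearest the origin. The norm never increases, so $\rho=1$. Theorem 2 thus applies to every non-radial quadratic CLF, and $\mathcal C_I$ has full measure in $\mathcal C$.

The example of [2] is of this type, with $\Lambda=\operatorname{diag}(6,1)$ and $h=\frac12(\|x-(0,3)\|^2-1.5^2)$. By (6), the point $x^\star=(0,4.5)$, $Q^\star=I_2$ is a nondegenerate critical point of $F$. There $c=3$ and $F_{ss}=6-3>0$. Hence (3) leaves two boundary equilibria near it for all sufficiently small $\epsilon$, although another barrier leaves none.

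**Ellipses.** Let $h=\frac12(\ell^2(x_1-2)^2+x_2^2-\ell^2)$ with $\ell^2>3$. At the boundary point $(2+\cos t,\ell\sin t)$,
$$\|x\|^2=4+\ell^2+4\cos t-(\ell^2-1)\cos^2t .$$
This has a nondegenerate local minimum at $x^\star=(3,0)$, so Theorem 1(iii) applies. Two choices of $\Lambda$ are instructive.

- For $\Lambda=\operatorname{diag}(1,6)$ we can take $Q^\star=I_2$. The controller of [2], with its own initialization and small $\epsilon$, traps an open set of states behind one convex obstacle.
- For $\Lambda=\operatorname{diag}(6,1)$ and $\ell^2=6$, the unshaped QP has only one boundary equilibrium, $x^\star$. There $H_V-cH_h=-2\Lambda$, so it is a strict local maximum of $V_r$ along the boundary and is not asymptotically stable. Shaping with (3) creates stable undesirable equilibria where there were none.

The depth can be computed exactly. The maximum of $\|x\|^2$ on the ellipse is $r_{\max}^2=\ell^2(\ell^2+3)/(\ell^2-1)$, attained where $\cos t=2/(\ell^2-1)$. A safe path from $x^\star$ to $0$ must meet one of the outward rays from these two farthest points, so $e(x^\star)\ge r_{\max}$.

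Conversely, from any $x$ move radially inward. If the obstacle is met, follow its boundary to $(1,0)$ with $\cos t$ decreasing, and continue to $0$. The norm increases only if the contact point has $\cos t>2/(\ell^2-1)$. In that case $\|x\|\ge3$ and $e(x)\le\max\{\|x\|,r_{\max}\}$. Therefore
$$\rho^2=\frac{\ell^2(\ell^2+3)}{9(\ell^2-1)} .$$
For $\kappa=6$, a successful barrier exists exactly when $\ell^2<(51+\sqrt{2385})/2\approx49.9$. Since $\rho\to\infty$ with $\ell$, no quadratic reference CLF serves all convex obstacles.

## VI. CONCLUSIONS

For fully actuated driftless systems and quadratic CLFs, Lyapunov shaping can bring every safe state to the goal exactly when $\kappa>\rho^2$. Above this threshold, one smooth barrier excludes all undesirable equilibria from an invariant set lying over the whole safe set. Keeping the two gradients from being collinear does not achieve this in general. Our construction uses the entire safe set and is not in closed form. It gives a continuous feedback, which we have not shown to be locally Lipschitz. Efficient synthesis and underactuated systems remain open.

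## VII. APPENDIX

### A. Proof of Lemma 1

(a) The point $(u,\omega,w)=(0,0,\gamma(V))$ is feasible and costs $p\gamma(V)^2$. If the optimal $(u,\omega)$ is nonzero, the optimal $w$ satisfies $w^2<\gamma(V)^2$. Hence $\dot V\le w-\gamma(V)<0$.

(b) If $\dot V<0$, the closed-loop velocity satisfies (4). Conversely, let $\xi$ satisfy (4). Then $x\neq0$, so $\gamma(V)>0$. Fix an input producing $\xi$, scale it by $t$, and take $w=\gamma(V)+t\,dV(\xi)$. For small $t>0$ this is feasible, with cost
$$p\gamma(V)^2+2pt\,\gamma(V)\,dV(\xi)+O(t^2)<p\gamma(V)^2 .$$
So the optimal $w$ is below $\gamma(V)$, and $\dot V<0$. Farkas' lemma gives the equivalence with (5).

(c) At a regular point, an input producing a small positive multiple of $\xi$, together with a large $w$, is strictly feasible. It remains so nearby, which also bounds the minimizers locally. If $z_j\to z$ in this neighborhood, any limit point of the minimizers at $z_j$ is feasible at $z$ and costs no more than any strictly feasible point at $z$. Strictly feasible points are dense in the feasible set, so the limit is the unique minimizer at $z$. ∎

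### B. Proof of Theorem 1

Let $J$ be the quarter turn and put $\phi=\nabla V^{\mathsf T}J\nabla h$, so that $\mathcal D=\phi^2/2$. Orient $s$ so that $\phi=\|\nabla h\|F_s$ on the boundary. Near $z^\star$ use coordinates $(\zeta,h)$ with $\zeta=(s,\theta)$. Let $H$ be the Hessian of $F$ at $\zeta^\star$ and let $\mathbf e=(1,0)^{\mathsf T}$. At $z^\star$,
$$dV=c\,dh,\qquad \phi=0,\qquad \partial_\zeta\phi=\|\nabla h\|H\mathbf e\ne0 .$$
Take a compact coordinate box $U$ around $z^\star$ on which $dh,d\phi$ are independent and $\sigma(h)>0$. In $U$, the set $\mathcal M$ is given by $h\ge0$ and $|\phi|\ge\sqrt{2\epsilon}$. Where $b=0$ we have $db=\sigma(h)\phi\,d\phi$. Thus every point of $U\cap\mathcal M$ is regular. After rescaling $\nu$, condition (5) becomes
$$dV=\mu\,dh+\nu\,d\phi,\quad \mu\ge0,\quad\nu\phi\ge0,\quad \mu h=\nu(\phi^2-2\epsilon)=0. \tag{7}$$

By independence of $dh$ and $d\phi$, shrinking $U$ forces any multipliers in (7) to be as close to $(c,0)$ as desired, uniformly in $\epsilon$. In particular $\mu>0$, so $h=0$. The $\zeta$-components of (7) then read
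$$\partial_\zeta F(\zeta)=\nu\,\partial_\zeta\phi(\zeta,0).$$
Since $H$ is invertible, the solutions near $(\zeta^\star,0)$ form a smooth curve $\zeta(\nu)$, with $\zeta'(0)=\|\nabla h\|\mathbf e$. For small $\nu$, the remaining component of (7) holds along this curve with $\mu=\partial_hV-\nu\,\partial_h\phi>0$. Furthermore,
$$\frac{d}{d\nu}\Big|_{\nu=0}\phi(\zeta(\nu),0)=\|\nabla h\|^2F_{ss}\neq0 .$$

The value $\nu=0$ gives $z^\star\notin\mathcal M$. An equilibrium therefore has $\nu\ne0$ and $\phi=\pm\sqrt{2\epsilon}$. For small $\epsilon$, these equations determine two points $z_\pm$ of the curve, which tend to $z^\star$ as $\epsilon\to0$. The condition $\nu\phi\ge0$ holds at both if $F_{ss}>0$, and at neither if $F_{ss}<0$. This proves (i) and (ii).

Suppose now that $H>0$. Since $c>0$, the point $z^\star$ is a strict local minimum of $V$ on $\{h\ge0\}$. Choose $U$ and $\delta>0$ so that $V\ge V(z^\star)+2\delta$ on $\partial U\cap\{h\ge0\}$. The sets
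$$S_\pm=\{z\in U:\ h\ge0,\ \pm\phi\ge\sqrt{2\epsilon},\ V\le V(z^\star)+\delta\}$$
are compact and miss $\partial U$. By Lemma 1, the feedback is continuous near them and they are forward invariant.

For small $\epsilon$, $S_\pm$ is a neighborhood of $z_\pm$ in $\mathcal M$, and $\dot V<0$ on $S_\pm\setminus\{z_\pm\}$. Hence $z_\pm$ is the unique minimizer of $V$ on $S_\pm$, and $V-V(z_\pm)$ is a strict Lyapunov function there. So $z_\pm$ is asymptotically stable relative to $\mathcal M$ and attracts $S_\pm$.

Finally, let $Q^\star=I_2$. Since $F_{ss}>0$, we can fix a boundary point $\bar x\ne x^\star$ such that $(\bar x,I_2)$ is interior to $U$, with $\phi\ne0$ and $V<V(z^\star)+\delta$ there. For small $\epsilon$, every safe $x$ near $\bar x$ has $(x,I_2)\in S_+\cup S_-$. ∎

### C. Proof of Theorem 2

Clearly (iii) implies (ii).

**(ii) implies (i).** Consider a solution in $\mathcal M$ with $x(0)=x_0$ and $x(t)\to0$, and suppose $e(x_0)>\|x_0\|$. The trajectory and its limit form a safe path to the origin, so $\|x(t_1)\|\ge e(x_0)$ at some time $t_1$. The state has moved by then, so Lemma 1(a) and (1) give
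$$\lambda_{\min}e(x_0)^2\le2V(z(t_1))<2V(z(0))\le\lambda_{\max}\|x_0\|^2. \tag{8}$$
If $\rho>1$, apply (8) at a point attaining $\rho$. If $\rho=1$, then (i) is the standing assumption $\kappa>1$.

**(i) implies (iii).** We build an auxiliary vector field that decreases $V$ and whose basin contains a point over every safe state. The barrier will be a function of its arrival time.

Put $k=\sqrt\kappa>\rho$ and $R(z)=\sqrt{2V(z)/\lambda_{\min}}$, so that $\|x\|\le R\le k\|x\|$. Fix $v_0>0$ with $h>0$ on $\{V\le2v_0\}$. Call $z=(x,Q)$ *charged* if

- $h(x)>0$ and $R(z)>e(x)$, and
- $Qx$ has nonzero components in both extreme eigenspaces of $\Lambda$.

The last condition implies $\|x\|<R(z)<k\|x\|$.

**Step 1: a descending curve from each charged point.**

**Lemma 2.** *If $z_0=(x_0,Q_0)$ is charged, there is a smooth curve $\Gamma:[0,1]\to\{h>0\}\subset\mathcal Z$ with $\Gamma(0)=z_0$, $\frac{d}{dt}V(\Gamma(t))<0$, and $V(\Gamma(1))<v_0$.*

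*Proof.* Choose $\vartheta>1$ with $\vartheta^2\rho<k$ and $\vartheta e(x_0)<R(z_0)$. Set $e_j=\vartheta^{-j}e(x_0)$.

Suppose $x_j\in\operatorname{int}\mathcal C$ and $e(x_j)=e_j$. There is a path in $\mathcal C$ from $x_j$ to $0$ with norm less than $\vartheta e_j$. We may take it in $\operatorname{int}\mathcal C$: flow it briefly along a compactly supported field that equals $\nabla h$ near $\partial\mathcal C$ and vanishes at both endpoints. Let $x_{j+1}$ be its first point with $e=e_{j+1}$. On the arc from $x_j$ to $x_{j+1}$,
$$\|x\|<\vartheta e_j=\vartheta^2e_{j+1}\le\vartheta^2e(x)\le\vartheta^2\rho\|x\|<k\|x\|. \tag{9}$$

Consider the open set
$$\Omega=\{(x,R)\in\mathbb R^{n+1}:\ h(x)>0,\ \|x\|<R<k\|x\|\}.$$
Start at $(x_0,R(z_0))$ and lower $R$ to $\vartheta e_0$. Follow the first arc at constant $R$, lower $R$ to $\vartheta e_1$, follow the second arc, and so on. Stop when $\frac12\lambda_{\min}R^2<v_0$. By (9), this finite staircase lies in $\Omega$. Its Bernstein polynomial of high degree also lies in $\Omega$, has the same endpoints, and has nonincreasing $R$. Subtracting a small multiple of $t$ from $R$ gives a smooth path $(x(t),R(t))$ in $\Omega$ with $\dot R<0$ and the same initial point.

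It remains to lift this path to $\mathcal Z$. Let $a_s$ be the unit vector along $\exp(s\Lambda)Q_0x_0$. The derivative of $s\mapsto a_s^{\mathsf T}\Lambda a_s$ is
$$2\left(\|\Lambda a_s\|^2-(a_s^{\mathsf T}\Lambda a_s)^2\right)>0 .$$
Because $z_0$ is charged, this function maps $\mathbb R$ diffeomorphically onto $(\lambda_{\min},\lambda_{\max})$. Hence there is a smooth unit vector $a(t)$, with $a(0)=Q_0x_0/\|x_0\|$, such that
$$a(t)^{\mathsf T}\Lambda a(t)=\lambda_{\min}R(t)^2/\|x(t)\|^2 .$$

The solution of $\dot A=(\dot aa^{\mathsf T}-a\dot a^{\mathsf T})A$, $A(0)=I_n$, is a rotation with $A(t)a(0)=a(t)$. Define $\tilde A(t)$ in the same way from $x(t)/\|x(t)\|$, and put $Q(t)=A(t)Q_0\tilde A(t)^{\mathsf T}$. Then $Q(t)x(t)=\|x(t)\|a(t)$, so $V(x(t),Q(t))=\frac12\lambda_{\min}R(t)^2$. ∎

**Step 2: enlarging a basin.**

Call a tangent vector $\xi$ *admissible* if $dV(\xi)<0$ and, when $h=0$, also $dh(\xi)>0$. A *descent field* is a smooth vector field on $\mathcal Z$ that is zero or admissible at each point and equals $(-x,0)$ on $K_0=\{V\le v_0\}$. Since $V$ is proper, its flow is forward complete. It also preserves $\{h\ge0\}$.

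The *basin* $\mathcal A(X)$ of a descent field $X$ is the open set of points whose orbits enter $\{V<v_0\}$. The entry time is bounded on compact subsets of $\mathcal A(X)$. The field is nonzero, hence admissible, on $\mathcal A(X)\setminus\mathcal Z_0$.

A *funnel* is a pair $(X,K)$ consisting of a descent field and a closed, forward invariant set $K$, with $K_0\subset K\subset\{h\ge0\}$, whose orbits reach $K_0$ in uniformly bounded time. Cutting off $(-x,0)$ between the levels $v_0$ and $2v_0$ gives a funnel with $K=K_0$.

We modify funnels by *gluing*. Let $Y$ be a smooth admissible field on an open set disjoint from $K$, and let $\chi:\mathcal Z\to[0,1]$ be smooth with support in that set. Admissible vectors form a convex cone, so $((1-\chi)X+\chi Y,K)$ is again a funnel.

A *column* is a closed set $\Delta\subset\{h\ge0,\ V>v_0\}$ that has the form $P\times I$ in a chart $(y,v)$ of $\mathcal Z$ with $v=V$, where:

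- $P$ is compact and convex, possibly with empty interior;
- $I$ is a closed interval with minimum $v_1$, possibly a point or unbounded;
- on the chart, either $h>0$ or $h$ is the coordinate $y_1$;
- some point $z^\circ=(y^\circ,v_1)$ with $y^\circ\in P$ is charged.

**Lemma 3.** *If $(X,K)$ is a funnel and $\Delta$ is a column disjoint from $K$, there is a funnel $(X',K')$ with*
$$K\cup\Delta\subset K'\subset K\cup\Delta\cup\{V<v_1\}. \tag{10}$$

*Proof.* We first bring $z^\circ$ into the basin. Take the curve $\Gamma$ of Lemma 2 from $z^\circ$. It eventually meets $K\subset\mathcal A(X)$. Choose $t_1>0$ slightly before its first contact with $K$, so that $z_1=\Gamma(t_1)\in\mathcal A(X)$. The arc $\Gamma([0,t_1])$ is embedded and disjoint from $K$. Its velocity extends to an admissible field $Y$ on a neighborhood disjoint from $K$.

Glue in $Y$ with weight $\chi\,\psi(V)$. Here $\chi=1$ near the arc, and the smooth function $\psi:\mathbb R\to[0,1]$ is $0$ below $V(z_1)$ and $1$ above $V(z_1)+\delta$. Call the result $X_1$. For small $\delta$, the $X_1$-orbit of $z^\circ$ follows $\Gamma$ down to the level $V(z_1)+\delta$.

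On a fixed neighborhood of $z_1$, both $X$ and $Y$ are bounded and decrease $V$ at a rate bounded away from zero. The orbit therefore reaches the level $V(z_1)$ within distance $O(\delta)$ of $z_1$. For small $\delta$ this point is in $\mathcal A(X)$, and $X_1=X$ from that level down. Thus $z^\circ\in\mathcal A(X_1)$.

Next we contract the column toward $z^\circ$. In its chart, let
$$Y_L=\left(-L(y-y^\circ),\ -v^2\right),\qquad L>0 .$$
This field is admissible: $dV(Y_L)=-v^2$, and where $h=y_1=0$ we have $dh(Y_L)=Ly^\circ_1>0$.

Fix a compact box
$$S=\{\|y-y^\circ\|\le\eta,\ |v-v_1|\le\eta\}\subset\mathcal A(X_1)\setminus K$$
inside the chart. There are $c_1,c_2>0$, independent of $L$, such that in $S$ every convex combination of $X_1$ and $Y_L$ satisfies
$$\dot v\le-c_1,\qquad \tfrac{d}{dt}\|y-y^\circ\|\le c_2 . \tag{11}$$
The second bound holds because $Y_L$ never increases $\|y-y^\circ\|$.

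Choose $\delta>0$ with $2\delta<\eta$ and $c_2\delta/c_1<\eta/2$, so small that the closed set $P\times(I\cup[v_1-2\delta,v_1])$ lies in the chart and misses $K$. Glue $Y_L$ into $X_1$ with weight $\chi\,\psi(V)$, where now $\chi=1$ on this set, $\psi=0$ below $v_1-2\delta$, and $\psi=1$ above $v_1-\delta$. Call the result $X'$.

By convexity of $P$, an orbit from $\Delta$ follows $Y_L$, with $y\in P$, until $v=v_1-\delta$. The time this takes is between $\delta/v_1^2$ and $1/(v_1-\delta)$. Choose $L$ so that
$$\exp(-L\delta/v_1^2)\operatorname{diam}P<\eta/2 .$$
By (11), the orbit then reaches the level $v_1-2\delta$ without leaving $S$, within a further time $\delta/c_1$. From there it follows $X_1$. Since $S$ is a compact subset of $\mathcal A(X_1)$, all orbits from $\Delta$ reach $K_0$ within a common time $T$.

Let $K'$ be the union of $K$, $\Delta$, and the $X'$-orbits of $P\times\{v_1\}$ over $[0,T]$. The last set is compact. Hence $K'$ is closed, forward invariant, and satisfies (10). ∎

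**Step 3: covering the safe set by columns.**

Fix $k'$ with $\rho<k'<k$. Choose $r$ so large that
$$\partial\mathcal C\subset\{\|x\|<k'r/k\},\qquad v^\star:=\tfrac12\lambda_{\min}(k'r)^2>v_0 .$$

*Bounded part.* The set $K_0$ projects onto a neighborhood of $x=0$. For $\bar x\in\mathcal C$ with $0<\|\bar x\|\le r$, choose $\bar Q$ so that $\bar Q\bar x$ has nonzero components in both extreme eigenspaces and
$$\rho\|\bar x\|<R(\bar x,\bar Q)<k'\|\bar x\|,\qquad V(\bar x,\bar Q)\ne v_0 .$$
If $V(\bar x,\bar Q)<v_0$, the projection of $K_0$ contains a neighborhood of $\bar x$.

Otherwise, note that $\bar Q\bar x$ is not an eigenvector, so the derivative of $V$ with respect to $Q$ is nonzero. There is then a chart at $(\bar x,\bar Q)$ consisting of local coordinates for $x$, all but one of the local coordinates for $Q$, and $V$. If $\bar x\in\partial\mathcal C$, take $h$ as the first coordinate.

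Let $P$ be a small closed ball in the $x$-coordinates, or a half-ball if $\bar x\in\partial\mathcal C$, with the remaining $y$-coordinates fixed. Since $R(\bar x,\bar Q)>e(\bar x)$, all nearby points with $h>0$ are charged. Hence $P\times\{v\}$ is a column for every $v$ in some open subinterval of $(v_0,v^\star)$. Its projection is a neighborhood of $\bar x$ in $\mathcal C$ that does not depend on $v$.

By compactness, the projections of $K_0$ and of finitely many such columns cover $\mathcal C\cap\{\|x\|\le r\}$. Choose the levels of these columns pairwise distinct.

*Unbounded part.* This is needed only if $\mathcal C$ is unbounded, in which case $h>0$ for $\|x\|\ge k'r/k$. The map $z\mapsto(x/\|x\|,Q,V)$ is a diffeomorphism from $\mathcal Z\setminus\mathcal Z_0$ onto $\mathbb S^{n-1}\times\mathcal{SO}(n)\times(0,\infty)$.

For each unit vector $a$ there is a $Q$ such that $R(a,Q)>k'$ and $Qa$ has nonzero components in both extreme eigenspaces. These conditions are open in $(a,Q)$. We can thus cover the sphere by finitely many small closed caps $P_j$ on which they hold with fixed, pairwise distinct rotations $Q_j$. Put
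$$\Delta_j=\{(x,Q_j):\ x/\|x\|\in P_j,\ V\ge v^\star\}.$$
On $\Delta_j$ we have $\|x\|\ge k'r/k$ and $R>k'\|x\|>e(x)$, so all its points are charged. In stereographic coordinates the caps are balls. The $\Delta_j$ are therefore pairwise disjoint columns. Their projections cover $\{\|x\|\ge r\}$, since $R>k'\|x\|\ge k'r$ there.

*Assembly.* We have finitely many pairwise disjoint columns. Starting from $K_0$, apply Lemma 3 to them in nondecreasing order of $v_1$. By (10), each column is disjoint from the set built before it. The result is a funnel $(X,K)$ such that $K$ projects onto $\mathcal C$.

**Step 4: the barrier.**

Let $\Phi_t$ be the flow of $X$, and let $\tau(z)$ be the first time at which the orbit of $z$ is in $K_0$, with $\tau=\infty$ outside $\mathcal A(X)$. The field $X$ is transverse to $\{V=v_0\}$. So $\tau$ is smooth on the open set $\mathcal A(X)\setminus K_0$, where $d\tau(X)=-1$.

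Choose $T>0$ with $\tau\le T$ on $K$. Take a smooth nonincreasing function $\varphi$ that equals $1$ on $[0,T]$ and $-1$ on $[T+2,\infty)$, with $\varphi(T+1)=0$ and $\varphi'(T+1)<0$. Define
$$b=\varphi(\tau)\ \text{ on }\mathcal A(X),\qquad b=-1\ \text{ elsewhere.}$$
The set $\{\tau<T\}=\Phi_T^{-1}(\{V<v_0\})$ is open and contains $K_0$. The set $\{\tau\le T+2\}=\Phi_{T+2}^{-1}(K_0)$ is closed and lies in $\mathcal A(X)$. It follows that $b$ is smooth on $\mathcal Z$. It does not depend on the gains.

We verify the claims in (iii). Since $b=1$ on $K$, the open sets $\{x:b(x,Q)>0\}$ cover $\mathcal C$. Finitely many of them cover $\mathcal C\cap\{\|x\|\le r\}$, and the rotations $Q_j$ of Step 3 cover the rest.

Next, $\mathcal Z_0\subset\mathcal M\subset\mathcal A(X)$. At each point of $\mathcal M\setminus\mathcal Z_0$ the vector $X$ is admissible, and where $b=0$ we have
$$db(X)=-\varphi'(T+1)>0 .$$
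So these points are regular and satisfy (4). The points of $\mathcal Z_0$ are equilibria, and they are regular because $h,b>0$ there. By Lemma 1, the feedback is continuous near $\mathcal M$ and $\dot V<0$ on $\mathcal M\setminus\mathcal Z_0$.

Solutions from $\mathcal M$ exist by Peano's theorem. They stay in a compact sublevel set of $V$ in $\mathcal M$, so maximal solutions are complete. On each compact set $\mathcal M\cap\{v\le V\le V(z(0))\}$ with $v>0$, the continuous function $\dot V$ is bounded above by a negative constant. Hence $V(z(t))\to0$. Finally, (1) and the monotonicity of $V$ give $\|x(t)\|\le\sqrt\kappa\|x(0)\|$. ∎

### D. Proof of Theorem 3

(i) If $e(x)>\|x\|$, then (8) gives $x\in\mathcal C_I$. If $e(x)=\|x\|$, then $x\in\mathcal C_I$ unless $x$ lies in the $\lambda_{\min}$ eigenspace.

(ii) In Step 3, take $r$ so large that also $B\subset\{\|x\|<k'r/k\}$, and choose the columns described there. Fix a pole on the unit sphere. Let $O$ be the set of $x$ such that:

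- $\|x\|<k'r/k$ and $(x,I_n)$ is charged;
- $V_r(x)>v_0$, and $V_r(x)$ is not the level of a column from the bounded part;
- $x/\|x\|$ is not the pole.

The set $O$ is bounded and open, and $V_r<v^\star$ on it. It contains almost every point of $\mathcal C_I\cap B\cap\{V_r>v_0\}$.

Use the stereographic projection of $x/\|x\|$ and the value $V_r(x)$ as coordinates on $O$. For a sufficiently fine grid, the closed cubes contained in $O$ cover any prescribed compact subset of $O$. Choose finitely many that cover all but $\delta/2$ of its Lebesgue measure. Shrink them slightly about their centers, so that they become pairwise disjoint and omit measure less than $\delta$.

Placed in the slice $Q=I_n$, these cubes are columns. Their levels avoid those of the columns already chosen, so the enlarged family is still pairwise disjoint. Assemble it as in Step 3 and define $b$ as in Step 4. Then $b(x,I_n)=1$ on all the cubes and on $\{V_r\le v_0\}$. ∎
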